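\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{algo}{Algorithm}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\xb}[1]{\bar{x}^{\star,#1}}

\begin{document}

\title{Superpolynomial Accuracy and a Brownian Limit Law for the Smoothing Iterative Consensus-based Optimization Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we determine how the accuracy of the smoothing iterative consensus-based optimization (SICBO) algorithm of Wei and Bian depends on the number $N$ of particles. The known error estimate concerns the essential infimum of the objective at the consensus point and needs concentrated initial data. We fix the initial density and consider continuous objectives in dimension $d\ge2$ that grow like $\|x-x^*\|^p$, $p>0$, near their unique global minimizer $x^*$. First, we prove that, at any prescribed confidence level, the objective error is at most $C\log N/\beta+\exp(-c(\log N)^2)$ plus a multiple of the smoothing error, where $\beta$ is the inverse temperature. Second, we show that the second term is sharp. In the limit of zero temperature and no smoothing, $-\log(\text{error})/(\log N)^2$ converges in distribution to an explicit multiple of the exit time of a Brownian motion from a regular simplex. Thus $\exp(c\sqrt{\log(1/\varepsilon)})$ particles suffice for accuracy $\varepsilon$, and we identify the critical value of $c$ at zero temperature. The objective may be nonconvex, nonsmooth and non-Lipschitz, and no mean-field limit is used.
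\end{abstract}

\section{Introduction}
Objectives that are neither convex nor smooth are common in sparse recovery and in the training of neural networks. Local methods can stop at poor stationary points of such objectives, and so global methods are of interest. The simplest stochastic one is pure random search, which keeps the best of $N$ samples. If the objective grows like the $p$-th power of the distance to its minimizer in $\R^d$, this gives an error of order $N^{-p/d}$. Swarm methods let the $N$ samples interact in the hope of doing better.

Consensus-based optimization (CBO) is a swarm method due to Pinnau et al.\ \cite{PTTM}. Its componentwise noise was proposed in \cite{CJLZ}. Ha, Jin and Kim \cite{HJK20,HJK21} analyzed the version in which all particles share the same noise. In discrete time it reads
\begin{equation}\label{cbo}
x^{i,k+1}_l=x^{i,k}_l-(\gamma+\eta^k_l)\big(x^{i,k}_l-\xb{k}_l\big),\qquad i=1,\dots,N,\quad l=1,\dots,d.
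\end{equation}
Here the $\eta_l^k$ are i.i.d.\ and centered, and $\xb{k}$ is the average of the particles with weights proportional to $\e^{-\beta f(x^{i,k})}$. For smooth $f$, they proved that the particles converge to a common point $x_\infty$ and that
\begin{equation}\label{old}
\operatorname*{ess\,inf}f(x_\infty)\le f(x^*)+E(\beta),
\end{equation}
with $E(\beta)=\frac d2\frac{\log\beta}{\beta}+O(1/\beta)$. Wei and Bian \cite{WB} put a smoothing function into the weights. For the resulting SICBO algorithm they obtained \eqref{old}, with $E(\beta)\to0$, for objectives that may be nonsmooth and non-Lipschitz. Herty, Huang and Kouhkouh \cite{HHK} recently proved an estimate of the same kind for a common-noise scheme in Hilbert spaces. These estimates say that a good outcome has positive probability. They also require a condition that ties the initial spread to $\beta$ and fails for large $\beta$ when the other data are fixed.

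Guarantees with high probability are known for other variants. For independent noises, Fornasier, Klock and Riedl \cite{FKR} and Bonandin, Riedl and Veneruso \cite{BRV} pass through the mean-field limit. Their bounds on the squared error contain a term $C/N$, where $C$ depends on $\beta$ and on the time horizon. Bianchi, Dragomir and Priser \cite{BDP} obtain long-time bounds for a variant with constant noise intensity. Byeon, Ha and Won \cite{BHW} replace the weighted average by the best particle, so that the result is at least as good as the best initial sample. In all of these bounds, the error decays at best like a power of $N$.

This paper studies the SICBO algorithm, without modification, for the problem
\begin{equation}\label{problem}
\min_{x\in\R^d}f(x),
\end{equation}
where $d\ge2$ and $f$ is continuous with a unique global minimizer $x^*$. Our main contributions, for objectives with growth of order $p$ at $x^*$, are as follows.
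\begin{itemize}
\item We replace \eqref{old} by the estimate
\[
f(x_\infty)-f(x^*)\le C\Big(\frac{\log N}{\beta}+\mu_0^{1-q}\Big)+\e^{-c(\log N)^2},
\]
where $\mu_0^{1-q}$ is the order of the smoothing error. It holds at any prescribed confidence level, for all large $N$ and all $\beta>0$, with a fixed initial law (see Theorem \ref{th-error}).
\item We find the exact size of the last term. If $\hat x_\infty$ is the limit of $x_\infty$ as $\beta\to\infty$ and $\mu_0\to0$, then
\[
\frac{-\log\big(f(\hat x_\infty)-f(x^*)\big)}{(\log N)^2}\longrightarrow\frac{p\lambda}{\sigma^2}\,T\quad\text{in distribution as }N\to\infty.
\]
Here $-\lambda$ and $\sigma^2$ are the mean and variance of $\log|1-\gamma-\eta^k_l|$, and $T$ is a Brownian exit time whose law depends only on $d$ (see Theorem \ref{th-law}). The limit depends on $f$ only through $p$, and does not depend on the initial law.
\item We deduce that $\exp(c\sqrt{\log(1/\varepsilon)})$ particles and $O(\log(1/\varepsilon))$ iterations give accuracy $\varepsilon$, and we determine the critical $c$ at zero temperature (see Corollary \ref{cor}). The number of function evaluations is smaller than any power of $1/\varepsilon$.
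\end{itemize}
We know of no earlier superpolynomial rate, or limit law for the error, for \eqref{cbo}.

The proofs start from the product formula for pairwise differences in \cite{HJK21}. It shows that the swarm is always a translate of the initial sample, rescaled in each coordinate. The sample is therefore reused at every scale while the swarm contracts around $x^*$. However, the logarithms of the $d$ widths are independent random walks. After about $(\log N)^2$ steps they differ by about $\log N$, and $N$ points no longer resolve the narrowest coordinate. The idea that logarithmic widths drift apart like Brownian motions and cause stagnation appears, for particle swarm optimization, in the model of Ra\ss, Schmitt and Wanka \cite{RSW}.

Section \ref{sec2} contains notation and preliminary results, and Section \ref{sec3} recalls the algorithm. Section \ref{sec4} treats global consensus. Section \ref{sec5} proves the error estimate and its sharpness. Section \ref{sec6} gives examples, and Section \ref{sec7} concludes.

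\section{Notations and preliminaries}\label{sec2}
\textbf{Notations}: $\|\cdot\|$ is the maximum norm. Products and quotients of vectors are taken componentwise. A box is a product of compact intervals, and $|\Gamma|$ is the volume of a box $\Gamma$. We assume $N\ge3$ and put
\[
\Lambda=\log N,\qquad n_*=\lfloor\Lambda^{9/4}\rfloor .
\]
We write w.h.p.\ for ``with probability tending to $1$ as $N\to\infty$''. The positive constants $c,C$ may change from line to line. They never depend on $N$, $\beta$, the smoothing parameters or the iteration number. In all lemmas and proofs, we normalize $x^*=0$ and $f(x^*)=0$.

We need only one property of the smoothing functions of \cite{Chen,WB}. It follows by integrating the bound on $\nabla_\mu\tilde f$ assumed in \cite{WB}.
\begin{definition}\label{def-sf}
A smoothing function of $f$ with exponent $q\in[0,1)$ is a function $\tilde f:\R^d\times(0,\bar\mu]\to\R$, continuous in $x$, such that for each bounded set $\mathcal X$ there is $\kappa$ with $|\tilde f(x,\mu)-f(x)|\le\kappa\mu^{1-q}$ on $\mathcal X\times(0,\bar\mu]$.
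\end{definition}

The first tool is a finite-sample form of the quantitative Laplace principle of \cite{FKR}.
\begin{lemma}\label{lem-gibbs}
Let $a,A,p>0$, $\vartheta\ge0$, and suppose that $a\|x^i\|^p-\vartheta\le F_i\le A\|x^i\|^p+\vartheta$ for $i=1,\dots,N$. Put $\pi_i=\e^{-\beta F_i}/\sum_j\e^{-\beta F_j}$. Then, with $K$ depending only on $a,A,p$,
\[
\Big\|\sum_i\pi_ix^i\Big\|\le K\Big(\min_i\|x^i\|+(\vartheta+\Lambda/\beta)^{1/p}\Big).
\]
\end{lemma}
\begin{proof}
Let $D=\min_i\|x^i\|$ and $s^p=2(AD^p+2\vartheta+\Lambda/\beta)/a$. If $\|x^i\|\ge s$, then
\[
\pi_i\le\e^{-\beta(a\|x^i\|^p-AD^p-2\vartheta)}\le N^{-1}\e^{-\beta a\|x^i\|^p/2}.
\]
Hence $\sum_i\pi_i\|x^i\|\le s+\sup_{t\ge0}t\e^{-\beta at^p/2}=s+C\beta^{-1/p}$. The claim follows because $\Lambda\ge1$.
\end{proof}

The second tool is a standard bound on the largest empty box of a random sample; see \cite{HKKR} for finer results.
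\begin{lemma}\label{lem-net}
Let $z^1,\dots,z^N$ be i.i.d.\ with a density that is at least $\rho_->0$ on a cube $Q$, and let $C_0=6\cdot4^d/\rho_-$. Then w.h.p.\ every box in $Q$ of volume at least $v:=C_0\Lambda/N$ contains some $z^i$.
\end{lemma}
\begin{proof}
Let $j$ be the least integer with $2^{-j}|Q|\le4^{-d}v$. Each subinterval of a side of $Q$ contains a dyadic piece of that side of at least a quarter of its own length. So each box under consideration contains a dyadic box of volume $2^{-j}|Q|>4^{-d}v/2$. For large $N$ there are at most $(j+1)^d2^j\le N^2$ such dyadic boxes. Each is empty with probability at most $\exp(-N\rho_-4^{-d}v/2)=N^{-3}$.
\end{proof}

Finally, we introduce the random variable in the limit law.
\begin{definition}
For $s\in\R^d$, let $\varphi_m(s)=\sum_{l=1}^d(s_l-s_m)$ and $\Phi(s)=\max_m\varphi_m(s)$. For a standard Brownian motion $W$ in $\R^d$, let
\[
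T=\inf\{t\ge0:\Phi(W(t))\ge1\}.
\]
\end{definition}
Thus $T$ is the time at which the projection of $W$ on the hyperplane $\sum_ls_l=0$ leaves a regular simplex. The facts about Brownian motion used below can be found in \cite{MP}.
\begin{lemma}\label{lem-T}
{\rm(i)} We have $0<T<\infty$ a.s. The function $\PP(T\le t)$ is continuous and strictly increasing on $(0,\infty)$, and it is at most $d\exp(-1/(2d(d-1)t))$.

{\rm(ii)} Almost surely, exactly one index $m$ has $\varphi_m(W(T))=1$, and $\varphi_m(W)$ exceeds $1$ in every interval $(T,T+s)$.
\end{lemma}
\begin{proof}
Each $\varphi_m(W)$ is a linear Brownian motion with variance $d(d-1)t$. This gives $0<T<\infty$, the tail bound and $\PP(T=t)=0$. For $t<t'$, the paths with $\Phi<1$ on $[0,t]$ and $\Phi>1$ at $t'$ form a nonempty open set, which has positive Wiener measure. This proves (i).

If $d=2$, then $\varphi_1=-\varphi_2$. If $d\ge3$ and $l\ne m$, then $(\varphi_l(W),\varphi_m(W))$ is a nondegenerate planar Brownian motion, which a.s.\ avoids $(1,1)$. In both cases $m$ is unique. The last claim follows from the strong Markov property.
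\end{proof}

\section{Smoothing iterative CBO algorithm}\label{sec3}
We recall the algorithm of \cite{WB}.
\begin{algo}[SICBO]
Take initial points $x^{1,0},\dots,x^{N,0}$, parameters $\beta,\gamma,\zeta>0$ and smoothing parameters $0<\mu_k\le\mu_0\le\bar\mu$. For $k=0,1,\dots$, repeat the following steps.
\begin{itemize}
\item[]\textbf{Step 1.} Form $\xb{k}=\sum_i\pi_i^kx^{i,k}$, where $\pi^k_i\propto\e^{-\beta\tilde f(x^{i,k},\mu_k)}$ and $\sum_i\pi_i^k=1$.
\item[]\textbf{Step 2.} Draw independent $\eta_1^k,\dots,\eta_d^k\sim\mathcal N(0,\zeta^2)$, independently of the past.
\item[]\textbf{Step 3.} Move the particles by \eqref{cbo}.
\end{itemize}
\end{algo}
In the \emph{zero-temperature scheme}, Step 1 is replaced by $\xb{k}=x^{i_k,k}$, where the \emph{leader} $i_k$ is the smallest index minimizing $f(x^{i,k})$. This is the selection rule of \cite{BHW}. Put
\[
\xi_l^k=1-\gamma-\eta_l^k,\qquad\lambda=-\E\log|\xi^k_l|,\qquad\sigma^2=\operatorname{Var}\log|\xi^k_l|\in(0,\infty).
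\]
Since $\xi_l^k$ is Gaussian, $\log|\xi^k_l|$ has a bounded density, and
\begin{equation}\label{smallball}
c\min\{1,s\}\le\PP(|\xi^k_l|\le s)\le Cs,\qquad s\ge0.
\end{equation}
The following two assumptions are in force throughout.
\begin{assumption}\label{ass-par}
The parameters $\gamma$ and $\zeta$ satisfy $\lambda>0$.
\end{assumption}
\begin{assumption}\label{ass-ini}
The points $z^i:=x^{i,0}$ are i.i.d. Their density $\rho$ is bounded, has bounded support, and is bounded away from zero near $x^*$.
\end{assumption}
By Jensen's inequality, the condition $(1-\gamma)^2+\zeta^2<1$ of \cite{WB} implies Assumption \ref{ass-par}. We fix constants $\Delta,r,\rho_\pm>0$ such that $\rho$ is supported in $\{\|z\|\le\Delta/2\}$, $\rho\le\rho_+$ everywhere, and $\rho\ge\rho_-$ on $Q=[-2r,2r]^d$.

Let $\F_k$ be generated by the initial points and $\xi^0,\dots,\xi^{k-1}$. Define
\[
P^k=\prod_{n<k}\xi^n,\quad w_l^k=|P_l^k|,\quad S_l^k=\log w_l^k,\quad V_l^k=\sum_{n\ge k}w_l^n,\quad D_k=\min_i\|x^{i,k}\|.
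\]
The next lemma passes to coordinates in which the particles stay at $z^i$ and the minimizer moves along a path $y^k$.
\begin{lemma}\label{lem-rep}
For either scheme, let $\bar z^k=\sum_i\pi_i^kz^i$, $y^0=0$, $u^k=y^k-\bar z^k$ and $y^{k+1}=\bar z^k+u^k/\xi^k$. Then
\begin{equation}\label{rep}
x^{i,k}=P^k(z^i-y^k),\qquad\xb{k}=-P^ku^k,
\end{equation}
and
\begin{equation}\label{ystep}
|y_l^{k+1}-y_l^k|\le|u_l^k|\big(1+1/|\xi_l^k|\big)=|\xb{k}_l|\big(1/w_l^k+1/w_l^{k+1}\big).
\end{equation}
\end{lemma}
\begin{proof}
The first identity in \eqref{rep} holds for $k=0$, and it implies the second. If it holds at time $k$, then
\[
x^{i,k+1}=\xb{k}+\xi^k(x^{i,k}-\xb{k})=-P^ku^k+P^{k+1}(z^i-\bar z^k)=P^{k+1}(z^i-y^{k+1}).
\]
Finally, $y^{k+1}-y^k=u^k/\xi^k-u^k$.
\end{proof}

\section{Global consensus}\label{sec4}
This section collects estimates that depend only on the noise. The derivative of $\alpha\mapsto\E|\xi_l^k|^\alpha$ at $0$ is $-\lambda$, so we can fix $\alpha\in(0,1]$ with $\varrho:=\E|\xi_l^k|^\alpha<1$. For $h>0$, let $\tau_l(h)=\min\{k:w_l^k\le h\}$.
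\begin{lemma}\label{lem-width}
{\rm(i)} We have $\E(V_l^0)^\alpha\le1/(1-\varrho)$. If $\tau$ is a stopping time, then on $\{\tau<\infty\}$ the conditional law of $V_l^\tau/w_l^\tau$ given $\F_\tau$ is the law of $V_l^0$.

{\rm(ii)} For each $\delta>0$ there is $B\ge1$ such that, for every $h>0$ and $l$, with probability at least $1-\delta$,
\begin{equation}\label{level}
\sum_{k<\tau_l(h)}1/w_l^k\le B/h\quad\text{and}\quad V_l^{\tau_l(h)}\le Bh.
\end{equation}

{\rm(iii)} W.h.p., for all $l$ and all $k\le n_*$,
\begin{equation}\label{regular}
\Lambda^{-3}\le|\xi_l^k|\le\Lambda^3,\qquad V_l^k\le\Lambda^{3/\alpha}w_l^k,\qquad|S_l^k+\lambda k|\le\Lambda^{5/4}.
\end{equation}

{\rm(iv)} Define $W^N$ by $W_l^N(k\sigma^2/\Lambda^2)=(S_l^k+\lambda k)/\Lambda$ and linear interpolation. Then $W^N\to W$ in distribution in $C([0,t];\R^d)$ for every $t>0$.
\end{lemma}
\begin{proof}
Part (i) follows from $\E(V_l^0)^\alpha\le\sum_n\E(w_l^n)^\alpha=\sum_n\varrho^n$ and the strong Markov property. In particular, $\tau_l(h)<\infty$ a.s., and the second bound in \eqref{level} follows.

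By stopping at the first visit, we see that the expected number of visits of $S_l$ to an interval of length one is at most $\sum_n\PP(S_l^n\ge-1)\le\e^\alpha/(1-\varrho)$. Summing over the intervals $\log h+(j,j+1]$, $j\ge0$, gives
\[
\E\sum_{k<\tau_l(h)}h/w_l^k\le\frac{\e^\alpha}{1-\varrho}\sum_{j\ge0}\e^{-j}.
\]
Markov's inequality completes (ii).

For given $k$ and $l$, the first two statements in \eqref{regular} fail with probability $O(\Lambda^{-3})$, and $n_*\Lambda^{-3}\to0$. By Kolmogorov's inequality, the third fails for some $k\le n_*$ with probability $O(n_*\Lambda^{-5/2})$. Part (iv) is Donsker's theorem.
\end{proof}

Consensus itself is known: see \cite{HJK21,WB}, and \cite{BHW} for the use of fractional moments. We need it with bounds that are uniform in $N$ and $\beta$. We write $x^{i,\infty}=x_\infty$.
\begin{theorem}\label{th-con}
For either scheme, the particles converge a.s.\ to a common point $x_\infty$. For $k<n\le\infty$,
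\begin{equation}\label{tail}
|x_l^{i,n}-x_l^{i,k}|\le2\Delta V_l^k,\qquad|x_l^{i,n}-\xb{k}_l|\le3\Delta V_l^{k+1}.
\end{equation}
Moreover, $|x_l^{i,n}-x^*_l|\le3\Delta V_l^0$ for $0\le n\le\infty$.
\end{theorem}
\begin{proof}
By \eqref{rep}, the $l$-th coordinates of the particles at time $k$ lie in an interval of length $\Delta w_l^k$. Hence
\[
|x_l^{i,k+1}-\xb{k}_l|\le\Delta w_l^{k+1},\qquad|x_l^{i,k+1}-x_l^{i,k}|\le\Delta(w_l^k+w_l^{k+1}).
\]
Since $1\le V_l^0<\infty$ a.s., all claims follow by summation.
\end{proof}
In particular, all iterates have norm at most $R$ on the event $\Omega_R=\{3\Delta\|V^0\|\le R\}$. The probability of this event does not depend on $N$, and it tends to $1$ as $R\to\infty$.

\section{Convergence analysis and error estimation}\label{sec5}
\subsection{Convergence analysis}
We begin with a qualitative statement, which needs no growth condition on $f$.
\begin{proposition}\label{prop}
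If $N\to\infty$, $\beta/\log N\to\infty$ and $\mu_0\to0$, then the consensus point of the SICBO algorithm converges to $x^*$ in probability.
\end{proposition}
\begin{proof}
All limits are in probability. Let $0<s<R$ and $g=\min\{f(x):s\le\|x\|\le R\}>0$. On $\Omega_R$, if some particle has $f(x^{i,k})\le g/4$ and the smoothing error is at most $g/8$, then $\|\xb{k}\|\le s+RN\e^{-\beta g/2}$. So $D_k\to0$ implies $\xb{k}\to0$. We also have $D_k\le\|P^k\|(\min_i\|z^i\|+\|y^k\|)$. By \eqref{ystep} and induction, $y^k\to0$ and $\xb{k}\to0$ for each fixed $k$. Now use $\|x_\infty\|\le\|\xb{k}\|+3\Delta\|V^{k+1}\|$ and take $k$ large.
\end{proof}

The following deterministic lemma shows that the swarm follows the minimizer as long as $\Phi(S^k)$ stays below $\Lambda$ by a margin. The number $h$ will be the error caused by temperature and smoothing.
\begin{lemma}\label{lem-track}
Fix $K,B\ge1$ and $\theta\in(0,1)$. Put $C_1=3\Delta B+2$ and $H=4KC_1B(1+1/r)$. For all large $N$, the following holds for either scheme whenever \eqref{regular} and the conclusion of Lemma \ref{lem-net} hold. Let $n\le n_*$ and $h\ge0$, and suppose that
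\[
\Phi(S^k)\le(1-\theta)\Lambda\quad\text{and}\quad\|\xb{k}\|\le K(D_k+h)\qquad\text{for all }k\le n.
\]
\begin{itemize}
\item[{\rm(i)}] If $h>0$ and \eqref{level} holds for all $l$ at the levels $h_j=H^jh$, $j=1,\dots,d$, then $\|x^{i,k}\|\le C_1h_d+3\Delta\|V^n\|$ for all $i$ and $n\le k\le\infty$.
\item[{\rm(ii)}] If $h=0$, then $\|y^k\|\le r/2$ for all $k\le n+1$.
\end{itemize}
\end{lemma}
\begin{proof}
Let $g_k=(v\prod_lw_l^k)^{1/d}$ and $e_N=N^{-\theta/(2d)}$. For large $N$ and $k\le n$,
\[
g_k/w_l^k=\big(v\e^{\varphi_l(S^k)}\big)^{1/d}\le e_N.
\]
We take $N$ so large that $K(n_*+1)(1+\Lambda^3)e_N\le r/2$ and $KB\Lambda^3e_N\le1/2$.

(i) We set aside the coordinates that have become narrow, using a threshold that grows with their number. Put $h_0=h$. Let $j(k)$ be the largest $j\in\{0,\dots,d\}$ such that at least $j$ coordinates satisfy $\tau_l(h_j)\le k$, and let $I_k=\{l:\tau_l(h_{j(k)})\le k\}$. Both $j(k)$ and $I_k$ are nondecreasing in $k$. Since $\tau_l(\cdot)$ is nonincreasing, the maximality of $j(k)$ shows that $I_k$ has exactly $j(k)$ elements, and that $k<\tau_l(h_{j(k)+1})$ for $l\notin I_k$.

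We prove by induction on $k\le n$ that, with $j=j(k)$,
\begin{itemize}
\item[(a)] $|y_l^k|\le r$ for $l\notin I_k$;
\item[(b)] $|x_l^{i,k'}|\le(C_1-1)h_j$ for $l\in I_k$, all $i$ and $k\le k'\le\infty$;
\item[(c)] $\|\xb{k}\|\le K(g_k+C_1h_j)$.
\end{itemize}
Assume (c) at all times before $k$. For $l\notin I_k$, \eqref{ystep}, \eqref{level} and \eqref{regular} give
\[
|y_l^k|\le\sum_{s<k}K(g_s+C_1h_j)\Big(\frac1{w_l^s}+\frac1{w_l^{s+1}}\Big)\le Kk(1+\Lambda^3)e_N+\frac{2KC_1B}{H}\le r.
\]
This is (a).

For $l\in I_k$, let $s\le k$ be the first time with $l\in I_s$. Then $V_l^s\le Bh_j$ by \eqref{level}. If $s=0$, then (b) follows from the last claim of Theorem \ref{th-con}. If $s\ge1$, then $j(s-1)\le j-1$ and $g_{s-1}\le e_N\Lambda^3w_l^s\le e_N\Lambda^3Bh_j$. So (c) at time $s-1$ gives $\|\xb{s-1}\|\le h_j/2+KC_1h_j/H\le h_j$. By \eqref{tail}, $|x_l^{i,k'}|\le h_j+3\Delta Bh_j$, which is (b).

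Consider the box with side lengths $g_k/w_l^k$ whose center has coordinates $y_l^k$ for $l\notin I_k$ and $0$ for $l\in I_k$. It has volume $v$ and lies in $Q$, so it contains some $z^i$. By \eqref{rep}, $|x_l^{i,k}|\le g_k$ for $l\notin I_k$. Together with (b), this gives $D_k+h\le g_k+C_1h_j$, and (c) follows.

At time $n$, the coordinates in $I_n$ are controlled by (b). The others satisfy $|x_l^{i,n}|\le\Delta w_l^n$ by (a), and \eqref{tail} completes the proof of (i).

(ii) Use the same induction with $I_k=\emptyset$. The terms containing $h$ vanish, so the bound in (a) becomes $r/2$, and it is also valid for $k=n+1$.
\end{proof}

\subsection{Error estimate}
For the rate, we impose a condition on $f$ near the minimizer only.
\begin{assumption}\label{ass-growth}
There are $p,a,A>0$ such that $a\|x-x^*\|^p\le f(x)-f(x^*)\le A\|x-x^*\|^p$ in a neighborhood of $x^*$.
\end{assumption}
This covers nondegenerate smooth minima ($p=2$), sharp minima of Lipschitz functions ($p=1$) and non-Lipschitz cusps ($p<1$). Since $f$ is continuous and $x^*$ is unique, the two inequalities extend to any bounded set after a change of $a$ and $A$.

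\begin{theorem}\label{th-error}
Suppose that Assumptions \ref{ass-par}--\ref{ass-growth} hold, and let $t,\delta>0$. There are $C$ and $N_0$ such that, for all $N\ge N_0$, all $\beta>0$ and all smoothing parameters $0<\mu_k\le\mu_0\le\bar\mu$, the SICBO algorithm satisfies the following with probability at least $\PP(T>t)-\delta$:
\begin{equation}\label{error}
f(x^{i,k})-f(x^*)\le C\Big(\frac{\log N}{\beta}+\mu_0^{1-q}\Big)+\exp\Big(-\frac{p\lambda t}{\sigma^2}(\log N)^2\Big)
\end{equation}
for all $i$ and all $k$ with $2t(\log N)^2/\sigma^2\le k\le\infty$.
\end{theorem}
\begin{proof}
Choose $R$ with $\PP(\Omega_R)\ge1-\delta/4$, and let $a,A,\kappa$ be valid on $\{\|x\|\le R\}$. On $\Omega_R$, Lemma \ref{lem-gibbs} gives
\[
\|\xb{k}\|\le K(D_k+h)\quad\text{for all }k,\qquad h=(\kappa\mu_0^{1-q}+\Lambda/\beta)^{1/p}.
\]
By Lemma \ref{lem-width}(ii), there is $B$, independent of $h$, such that \eqref{level} holds for all $l$ at any $d$ given levels with probability at least $1-\delta/4$. Next, choose $t'\in(t,2t)$ and $\theta\in(0,1)$ with
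\[
\PP\Big(\max_{s\le t'}\Phi(W(s))<1-\theta\Big)>\PP(T>t)-\delta/4,
\]
and let $n=\lfloor t'\Lambda^2/\sigma^2\rfloor$. Note that $\Phi(S^k)=\Lambda\Phi(W^N(k\sigma^2/\Lambda^2))$. By Lemma \ref{lem-width}(iv), for large $N$ we have $\max_{k\le n}\Phi(S^k)\le(1-\theta)\Lambda$ with probability at least $\PP(T>t)-\delta/4$. Finally, \eqref{regular} and the conclusion of Lemma \ref{lem-net} hold w.h.p.

Thus, for $N\ge N_0$, all these events occur together with probability at least $\PP(T>t)-\delta$. In that case, Lemma \ref{lem-track}(i) and \eqref{regular} give, for $n\le k\le\infty$,
\[
f(x^{i,k})\le A\big(C_1H^dh+3\Delta\|V^n\|\big)^p\le Ch^p+C\Lambda^{3p/\alpha}\e^{-p\lambda n+p\Lambda^{5/4}}.
\]
Since $t'>t$, the last term is at most $\exp(-p\lambda t\Lambda^2/\sigma^2)$ for large $N$.
\end{proof}

\begin{remark}
By Lemma \ref{lem-T}, $\PP(T>t)\to1$ as $t\to0$, so any confidence level can be reached. With $N=\lceil\exp(c\sqrt{\log\beta})\rceil$ for a large constant $c$, and $\mu_0^{1-q}\le1/\beta$, the right side of \eqref{error} is $O(\sqrt{\log\beta}/\beta)$. This is smaller than the bound of \cite{HJK21} for the essential infimum. Compared with \cite{WB}, Theorem \ref{th-error} needs no relation between $\beta$ and the initial spread, no bound on the Hessian of $\tilde f$, and no summability conditions on $\{\mu_k\}$. In exchange, it needs large $N$, $\zeta>0$ and Assumptions \ref{ass-ini} and \ref{ass-growth}.
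\end{remark}

\subsection{Sharpness of the error estimate}
We now show that the last term in \eqref{error}, and the probability $\PP(T>t)$ attached to it, cannot be improved. We exclude ties by the following condition.
\begin{assumption}\label{ass-level}
Every level set $\{x:f(x)=s\}$ has Lebesgue measure zero.
\end{assumption}
Assumptions \ref{ass-par}--\ref{ass-level} hold in this subsection. Let $\hat x_\infty$ be the consensus point of the zero-temperature scheme.
\begin{lemma}\label{lem-zero}
Fix $N$, and run both schemes with the same initial points and noise. Then $x_\infty\to\hat x_\infty$ a.s.\ as $\beta\to\infty$ and $\mu_0\to0$.
\end{lemma}
\begin{proof}
Fix the noise, with all $\xi_l^k\neq0$. A step with a prescribed leader is an invertible linear map of $\R^{Nd}$. The configurations in which two particles have the same value of $f$ form a null set, by Fubini's theorem. There are countably many finite sequences of leaders, so a.s.\ the zero-temperature scheme never has a tie. By Definition \ref{def-sf} and induction on $k$, the weights and positions of the SICBO algorithm at time $k$ converge to those of the zero-temperature scheme. The first bound in \eqref{tail} extends this to $k=\infty$.
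\end{proof}

From here to the end of the proof of Theorem \ref{th-law}, all iterates belong to the zero-temperature scheme. Then $u^k=y^k-z^{i_k}$, and
\begin{equation}\label{jump}
u^{k+1}-u^k/\xi^k=z^{i_k}-z^{i_{k+1}}.
\end{equation}
The main difficulty is that the leaders depend on the sample, and could lie in an atypically dense part of it. The next lemma rules this out.
\begin{lemma}\label{lem-sparse}
Let $\Gamma$ be a box centered at $0$ that depends only on the noise and has deterministic volume. For $n\ge0$ and $J\ge1$, the probability that $z^{i_n}+\Gamma$ contains more than $J$ initial points is at most $(n+1)(2^d\rho_+N|\Gamma|)^J/J!$.
\end{lemma}
\begin{proof}
Suppose that the box contains more than $J$ points, and let $s\le n$ be the first time at which one of them is the leader. Then there is a set $I$ of $J$ indices, none of them a leader at times $0,\dots,s$, such that $z^j\in z^{i_s}+2\Gamma$ for all $j\in I$.

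Fix $s$ and $I$. Run the scheme with the same noise but without the particles in $I$, and let $z'$ be the initial position of its leader at time $s$. On the event just described, the two runs have the same leaders up to time $s$, so $z'=z^{i_s}$. The points $z^j$, $j\in I$, are independent of $(z',\Gamma)$. Hence this event has probability at most $(2^d\rho_+|\Gamma|)^J$. Summing over $s$ and $I$ gives the result.
\end{proof}

Next, we show that corrections of boundedly many sizes cannot keep a solution of \eqref{jump} small.
\begin{lemma}\label{lem-escape}
For each $J\ge1$ there are $c_J,C_J>0$ with the following property. Let $\xi_0,\xi_1,\dots$ be independent copies of $\xi^0_1$. Let $u_0\ne0$ be a number, and let $u_n$ be a real measurable function of $\xi_0,\dots,\xi_{n-1}$. Suppose that all the numbers $|u_{n+1}-u_n/\xi_n|$ belong to a fixed set $\mathcal D$ with at most $J$ elements. Put $U_n=\max\{|u_n|,|u_n/\xi_n|\}$. Then, for $\nu>0$,
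\[
\PP\Big(\max_{n\le L}U_n\ge\nu\Big)\ge c_J\qquad\text{whenever }L\ge C_J\big(1+\log^+(\nu/|u_0|)\big).
\]
\end{lemma}
\begin{proof}
We may assume that $s_0:=|u_0|<\nu$. Let $s_1<\dots<s_{J'}$ be the elements of $\mathcal D\cap(s_0,2\nu)$, and put $s_{J'+1}=2\nu$. Choose $B\ge1$ with $\PP(V_1^0\le B)\ge3/4$. Let $L_0$ be the least integer with $(\nu/s_0)^\alpha\varrho^{L_0}\le1/4$. Define
\[
\mathcal A(s,n)=\Big\{\max_{k\le n}U_k\ge s/2\Big\},\qquad\mathcal B(s,n)=\Big\{\max_{k\le n}|u_k/\xi_k|\ge2Bs\Big\}.
\]
By \eqref{smallball}, given $\xi_0,\dots,\xi_{k-1}$, the event $|u_k/\xi_k|\ge2Bs$ has probability at least $c\min\{1,|u_k|/s\}$, and the event $U_k\ge s/2$ has probability at most $C\min\{1,|u_k|/s\}$. Multiply by the indicator that $U_i<s/2$ for all $i<k$, take expectations and sum over $k\le n$. This gives a constant $c_0\in(0,1]$ with
\begin{equation}\label{over}
\PP(\mathcal B(s,n))\ge c_0\,\PP(\mathcal A(s,n)).
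\end{equation}

Let $0\le j\le J'$. On $\mathcal B(s_j,n)$, let $\tau\le n$ be the first index with $|u_\tau/\xi_\tau|\ge2Bs_j$. With $\Pi_0=1$, $\Pi_i=\xi_{\tau+1}\cdots\xi_{\tau+i}$ and $e_k=u_{k+1}-u_k/\xi_k$, we have
\[
\Pi_{L_0}u_{\tau+L_0+1}=u_\tau/\xi_\tau+\sum_{i=0}^{L_0}\Pi_ie_{\tau+i}.
\]
With conditional probability at least $1/2$, both $\sum_{i\ge0}|\Pi_i|\le B$ and $|\Pi_{L_0}|\le s_0/\nu$ hold. Suppose that they do. If $|e_{\tau+i}|\le s_j$ for all $0\le i\le L_0$, then $|u_{\tau+L_0+1}|\ge Bs_j\nu/s_0\ge\nu\ge s_{j+1}/2$. Otherwise, some $|e_{\tau+i}|$ is at least $s_{j+1}$, and then $\max\{U_{\tau+i},U_{\tau+i+1}\}\ge s_{j+1}/2$. Together with \eqref{over}, this shows that
\[
\PP(\mathcal A(s_{j+1},n+L_0+1))\ge\tfrac12\PP(\mathcal B(s_j,n))\ge\tfrac{c_0}2\PP(\mathcal A(s_j,n)).
\]
Since $\mathcal A(s_0,0)$ is certain, we obtain $\PP(\mathcal A(2\nu,(J+1)(L_0+1)))\ge(c_0/2)^{J+1}$.
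\end{proof}

For $M>0$, define the stopping time
\[
\chi=\inf\{k:\|y^k\|>M\}.
\]
For large $M$, this is the time at which the swarm loses the minimizer. For a fixed coordinate $m$, put
\[
b_l^k=\frac1{w_l^k}\Big(\frac\Lambda N\prod_{j\ne m}w_j^k\Big)^{1/(d-1)}\quad(l\ne m),\qquad\text{so that }\prod_{l\ne m}b_l^k=\frac\Lambda N.
\]
The next lemma says that if the sample is used up in resolving the other $d-1$ coordinates, then the minimizer is soon lost.
\begin{lemma}\label{lem-key}
Fix $m$, $M,C_2>0$ and $0<t_2<t_3$, and let $k_j=\lfloor t_j\Lambda^2/\sigma^2\rfloor$. The probability of
\[
\mathcal G=\big\{\chi>k_3,\ \ |u_l^k|\le C_2b_l^k\text{ for all }l\ne m\text{ and }k_2<k\le k_3\big\}
\]
tends to $0$ as $N\to\infty$.
\end{lemma}
\begin{proof}
Put $U_k=\max\{|u_m^k|,|u_m^k/\xi_m^k|\}$, and let $\mathcal K$ be the set of integers in $[(k_2+k_3)/2,k_3]$. We use the boxes
\[
\Gamma_n(\omega,\omega')=\{z:|z_l|\le\omega b_l^n\text{ for }l\ne m,\ |z_m|\le\omega'\},
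\]
which depend only on the noise and satisfy $N|\Gamma_n(\omega,\omega')|=2^d\omega^{d-1}\omega'\Lambda$.

\emph{Step 1: before $\chi$, $U_k$ is rarely large.} On $\{\chi>k\}$ we have $|u_m^k|\le M+\Delta$, and $|\xi_m^k|<|u_m^k|/(M+\Delta)$ forces $\chi=k+1$. By \eqref{smallball}, $\PP(\chi=k+1\mid\F_k)\ge c|u_m^k|$ on this event. Hence $\E\sum_{k<\chi}|u_m^k|\le C$. Also $\PP(U_k\ge\nu\mid\F_k)\le C|u_m^k|/\nu$. So, for all $N$ and $\nu>0$,
\begin{equation}\label{count}
\E\,\#\{k<\chi:U_k\ge\nu\}\le C/\nu.
\end{equation}

\emph{Step 2: $u_m^k$ is not too small.} Let $C_3=3+14d+3/\alpha$. We claim that on $\mathcal G$, outside an event of probability $o(1)$,
\begin{equation}\label{notsmall}
|u_m^k|\ge\Lambda^{-C_3}\qquad\text{for all }k\in\mathcal K.
\end{equation}
Besides \eqref{regular}, the following properties hold w.h.p.
\begin{itemize}
\item[(a)] All $|z_m^i|$ and all $|z_m^i-z_m^j|$ with $i\ne j$ are at least $N^{-3}$.
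\item[(b)] For all $n\le n_*$, the set $\mathcal I_n=\{j:z^j\in z^{i_n}+\Gamma_n(\Lambda^7,\Delta)\}$ has at most $\Lambda^{7d}$ elements, and $z^{i_n}$ is the only initial point in $z^{i_n}+\Gamma_n(\Lambda^7,\Lambda^{-7d})$.
\item[(c)] For all $n\le n_*$, for both $I=\mathcal I_n$ and $I=\{1,\dots,N\}$, and for all $j\in I$,
\[
|y_m^{n+1}-z_m^j|\ge\Lambda^{-3}(\#I)^{-1}|z_m^j-z_m^{i_n}|.
\]
\end{itemize}
Property (a) holds because $z_m^i$ has a bounded density. For (b), apply Lemma \ref{lem-sparse} with $J=\lfloor\Lambda^{7d}\rfloor$ and with $J=1$. The total failure probability is $O(n_*^2\Lambda^{-6})$. For (c), note that $y_m^{n+1}-z_m^j=u_m^n/\xi_m^n-e$ with $e=z_m^j-z_m^{i_n}$. Given $\F_n$, for $\epsilon\le1/2$, the inequality $|u_m^n/\xi_m^n-e|<\epsilon|e|$ confines $\log|\xi_m^n|$ to an interval of length at most $3\epsilon$. It therefore has probability at most $C\epsilon$. Since $I$ is $\F_n$-measurable, (c) fails with probability $O(n_*\Lambda^{-3})$.

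Assume $\mathcal G$, \eqref{regular} and (a)--(c), and let $k\in\mathcal K$. Let $s$ be the least time with $i_s=\dots=i_k$. By \eqref{jump}, $|u_m^k|=|u_m^s|w_m^s/w_m^k$. Whether $s=0$ or $i_{s-1}\ne i_s$, (a) and (c) give $|u_m^s|\ge N^{-5}$. Hence
\[
M+\Delta\ge|u_m^k|\ge N^{-5}\exp\big(\lambda(k-s)-2\Lambda^{5/4}\big).
\]
So $k-s=O(\Lambda^{5/4})$, and $n:=s-1>k_2$ for large $N$. By \eqref{jump}, \eqref{regular} and the definition of $\mathcal G$, for $l\ne m$,
\[
|z_l^{i_s}-z_l^{i_n}|\le C_2(\Lambda^3b_l^n+b_l^{n+1})\le C_2(\Lambda^3+\Lambda^6)b_l^n\le\Lambda^7b_l^n.
\]
Thus $i_s\in\mathcal I_n$, and $|z_m^{i_s}-z_m^{i_n}|\ge\Lambda^{-7d}$ by (b). Now (c) gives $|u_m^s|\ge\Lambda^{-3-14d}$. Since $w_m^k\le V_m^s\le\Lambda^{3/\alpha}w_m^s$, \eqref{notsmall} follows.

\emph{Step 3: $U_k$ must often be large.} Let $\nu=\Lambda^{-3/2}$ and $L=\lceil(\log\Lambda)^{3/2}\rceil$. Let $\chi'$ be the first $k>k_2$ such that $k\ge\chi$ or $|u_l^k|>C_2b_l^k$ for some $l\ne m$. Then $\mathcal G=\{\chi'>k_3\}$. For $k\in\mathcal K$, let $Z_k$ be the set of initial points in $z^{i_k}+\Gamma_k(\Lambda^{1/(4d)},2L\nu)$, and define
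\[
\mathcal E_k=\{\chi'>k,\ |u_m^k|\ge\Lambda^{-C_3},\ \#Z_k\le12\}\in\F_k.
\]
Lemma \ref{lem-sparse} gives $\PP(\#Z_k>12)\le Cn_*(L\Lambda^{-1/4})^{12}=o(1)$. With Step 2, we obtain
\begin{equation}\label{GE}
\PP(\mathcal G)\le\PP(\mathcal E_k)+o(1)\quad\text{uniformly in }k\in\mathcal K.
\end{equation}

Let $\mathcal D=\{|z_m-z_m'|:z,z'\in Z_k\}$, which contains $0$. Define an auxiliary sequence by $u_k'=u_m^k$ and, for $n\ge k$,
\[
u'_{n+1}=u_n'/\xi_m^n+e_n\mathbf 1\{|e_n|\in\mathcal D\},\qquad e_n=z_m^{i_n}-z_m^{i_{n+1}}.
\]
On $\mathcal E_k$, we apply Lemma \ref{lem-escape} conditionally on $\F_k$, with $J=144$. This is allowed for large $N$ because $L/\log\Lambda\to\infty$. With conditional probability at least $c_{144}$,
\begin{equation}\label{success}
\max_{k\le n\le k+L}\max\{|u'_n|,|u_n'/\xi_m^n|\}\ge\nu.
\end{equation}
We claim that, on $\mathcal E_k$ and for large $N$, \eqref{success} implies at least one of the following:
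\begin{itemize}
\item[(1)] $k<\chi'\le k+L$;
\item[(2)] $U_n\ge\nu$ for some $n\in[k,k+L]$ with $n<\chi$;
\item[(3)] $|S_l^n-S_l^k+\lambda(n-k)|>(\log\Lambda)^{7/8}$ for some $l$ and some $n\in[k,k+L+1]$.
\end{itemize}
Suppose that all three fail. Then, for $k\le n\le k+L$ and $l\ne m$, we have $U_n<\nu$, $|u_l^n|\le C_2b_l^n\le\Lambda^{o(1)}b_l^k$ and $1/|\xi_l^n|\le\Lambda^{o(1)}$. By \eqref{jump}, for $k\le n<k+L$,
\[
|e_n|<2\nu,\qquad|z_l^{i_{n+1}}-z_l^{i_n}|\le\Lambda^{o(1)}b_l^k.
\]
Since $L=\Lambda^{o(1)}$, the points $z^{i_k},\dots,z^{i_{k+L}}$ all belong to $Z_k$. Hence $u_n'=u_m^n$ for $k\le n\le k+L$, and \eqref{success} contradicts $U_n<\nu$. This proves the claim.

We now sum over $k\in\mathcal K$. The probabilities of (1) add up to at most $L$. Those of (2) add up to at most $C(L+1)/\nu$, by \eqref{count}. Each probability of (3) is $O((\log\Lambda)^{-1/4})$, by Kolmogorov's inequality. Therefore
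\[
c_{144}\sum_{k\in\mathcal K}\PP(\mathcal E_k)\le L+C(L+1)\Lambda^{3/2}+o(\Lambda^2)=o(\Lambda^2).
\]
Since $\#\mathcal K\ge c\Lambda^2$, \eqref{GE} gives $\PP(\mathcal G)\to0$.
\end{proof}

These lemmas yield the limit law.
\begin{theorem}\label{th-law}
Suppose that Assumptions \ref{ass-par}--\ref{ass-level} hold. Then, as $N\to\infty$,
\[
X_N:=-\frac{\sigma^2}{p\lambda}\cdot\frac{\log\big(f(\hat x_\infty)-f(x^*)\big)}{(\log N)^2}\longrightarrow T\quad\text{in distribution}.
\]
\end{theorem}
\begin{proof}
Let $\beta\to\infty$ and $\mu_0\to0$ in Theorem \ref{th-error}. By Lemma \ref{lem-zero}, $\liminf_N\PP(X_N\ge t)\ge\PP(T>t)$ for all $t>0$. Since $T$ has no atoms, it remains to prove that
\begin{equation}\label{goal}
\liminf_{N\to\infty}\PP(X_N\le t')\ge\PP(T<t)\qquad\text{for }0<t<t'.
\end{equation}
Fix $\delta>0$. Choose $R$ with $\PP(\Omega_R)\ge1-\delta$, and $M$ with $\PP(\Delta/2+2\Delta V_1^0>M-1)\le\delta$. On $\Omega_R$, Assumption \ref{ass-growth} and the choice of the leader give $\|\xb{k}\|\le KD_k$ for all $k$, with $K=(A/a)^{1/p}$.

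\emph{Step 1: the Brownian path near its exit.} For an index $m$ and rationals $0<t_1<t_2<t_3<t$ and $\theta\in(0,1)$, let $\mathcal O$ be the open set of paths $\psi\in C([0,t];\R^d)$ such that
\begin{itemize}
\item[(a)] $\Phi(\psi)<1-\theta$ on $[0,t_1]$;
\item[(b)] $\psi_l-\psi_m>\theta$ and $\sum_{j\ne m}(\psi_j-\psi_l)<1-\theta$ on $[t_1,t_3]$, for all $l\ne m$;
\item[(c)] $\varphi_m(\psi)>1$ on $[t_2,t_3]$.
\end{itemize}
Almost surely on $\{T<t\}$, the path $W$ lies in one of these countably many sets. Indeed, take $m$ from Lemma \ref{lem-T}(ii). At time $T$, for $l\ne m$, we have $\varphi_l(W)<\varphi_m(W)=1$. Hence $W_l>W_m$ and $\sum_{j\ne m}(W_j-W_l)=1-(d-1)(W_l-W_m)<1$. These inequalities persist on an interval around $T$. In that interval we choose $t_1<T$ and, by Lemma \ref{lem-T}(ii), $t_3>t_2>T$ satisfying (c). Then (a) and (b) hold for small $\theta$.

Consequently, a finite union $\mathcal U$ of such sets has $\PP(W\in\mathcal U)\ge\PP(T<t)-\delta$. Since $\mathcal U$ is open, Lemma \ref{lem-width}(iv) gives $\liminf_N\PP(W^N\in\mathcal U)\ge\PP(T<t)-\delta$.

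\emph{Step 2: the minimizer is lost.} Fix one of the sets $\mathcal O$, and let $k_j=\lfloor t_j\Lambda^2/\sigma^2\rfloor$. Suppose that $W^N\in\mathcal O$ and $\chi>k_3$, and that $\Omega_R$, \eqref{regular} and the conclusion of Lemma \ref{lem-net} hold. We show that the event $\mathcal G$ of Lemma \ref{lem-key} occurs if $N$ is large.

By (a) and Lemma \ref{lem-track}(ii), $\|y^{k_1+1}\|\le r/2$. By (b), for $k_1<k\le k_3$ and $l\ne m$,
\[
w_m^k/w_l^k\le N^{-\theta},\qquad b_l^k\le(\Lambda N^{-\theta})^{1/(d-1)}.
\]
We prove by induction on $k$ in this range that $|y_l^k|\le r$ for all $l\ne m$. Assume this at time $k$, and define $C_4$ by $2rC_4^{d-1}=C_0$. Consider the box whose $m$-th side is $[-r,r]$ and whose other sides have lengths $C_4b_l^k$ and centers $y_l^k$. It lies in $Q$ and has volume $v$, so it contains an initial point. The product $b_l^kw_l^k$ does not depend on $l\ne m$, and thus $D_k\le C_4b_l^kw_l^k+(M+r)w_m^k$. It follows that
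\begin{equation}\label{confine}
|u_l^k|\le KD_k/w_l^k\le C\big(b_l^k+w_m^k/w_l^k\big)\le N^{-\theta/d}.
\end{equation}
By \eqref{ystep}, the total movement of $y_l$ between times $k_1+1$ and $k+1$ is at most $n_*(1+\Lambda^3)N^{-\theta/d}\le r/2$. This closes the induction.

For $k_2<k\le k_3$, (c) gives
\[
(b_l^kw_l^k/w_m^k)^{d-1}=(\Lambda/N)\e^{\varphi_m(S^k)}\ge1.
\]
So \eqref{confine} yields $|u_l^k|\le C_2b_l^k$ for a constant $C_2$, and $\mathcal G$ occurs. By Lemma \ref{lem-key}, $\PP(\Omega_R\cap\{W^N\in\mathcal O,\ \chi>k_3\})\to0$. With Step 1, we conclude that
\begin{equation}\label{chi}
\liminf_{N\to\infty}\PP\big(\Omega_R\cap\{\chi\le t\Lambda^2/\sigma^2\}\big)\ge\PP(T<t)-2\delta.
\end{equation}

\emph{Step 3: the minimizer is not recovered.} On $\{\chi<\infty\}$, let $l$ be the first coordinate with $|y_l^\chi|>M$. By \eqref{rep} and \eqref{tail},
\[
\|\hat x_\infty\|\ge w_l^\chi\big(M-\Delta/2-2\Delta V_l^\chi/w_l^\chi\big).
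\]
By Lemma \ref{lem-width}(i) and the choice of $M$, the right side is at least $w_l^\chi$ outside an event of probability $\delta$. In that case, if \eqref{regular} and the event in \eqref{chi} also hold, then
\[
f(\hat x_\infty)\ge a\exp\big(-p\lambda t\Lambda^2/\sigma^2-p\Lambda^{5/4}\big).
\]
This implies $X_N\le t'$ for large $N$. Since $\delta$ is arbitrary, \eqref{goal} follows.
\end{proof}

The two theorems locate the number of particles needed for a given accuracy.
\begin{corollary}\label{cor}
Suppose that Assumptions \ref{ass-par}--\ref{ass-growth} hold. For $\delta\in(0,1)$, define $t_\delta$ by $\PP(T\le t_\delta)=\delta$, and put
\[
c_\delta=\frac{\sigma}{\sqrt{p\lambda t_\delta}}\le\sigma\sqrt{\frac{2d(d-1)\log(d/\delta)}{p\lambda}}.
\]
\begin{itemize}
\item[{\rm(i)}] Let $c>c_\delta$. There is $C$ such that the following holds for all small $\varepsilon$. If
\[
N=\big\lceil\e^{c\sqrt{\log(1/\varepsilon)}}\big\rceil,\qquad\beta\ge C\varepsilon^{-1}\sqrt{\log(1/\varepsilon)},\qquad\mu_0^{1-q}\le\varepsilon/C,
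\]
then, with probability at least $1-\delta$, the SICBO algorithm has $f(x^{i,k})-f(x^*)\le\varepsilon$ for all $i$ and $C\log(1/\varepsilon)\le k\le\infty$.
\item[{\rm(ii)}] Let $0<c<c_\delta$, and let Assumption \ref{ass-level} hold. For all small $\varepsilon$ and all $3\le N\le\e^{c\sqrt{\log(1/\varepsilon)}}$,
\[
\limsup_{\beta\to\infty,\ \mu_0\to0}\PP\big(f(x_\infty)-f(x^*)\le\varepsilon\big)<1-\delta.
\]
\end{itemize}
\end{corollary}
\begin{proof}
The bound on $c_\delta$ follows from Lemma \ref{lem-T}(i). Put $t=\sigma^2/(p\lambda c^2)$.

(i) Here $t<t_\delta$. Apply Theorem \ref{th-error} with some $t'\in(t,t_\delta)$ in place of $t$, and with $\PP(T>t')-(1-\delta)>0$ in place of $\delta$. The last term in \eqref{error} is at most $\varepsilon^{t'/t}\le\varepsilon/2$. The first term is at most $\varepsilon/2$ if $C$ is large.

(ii) Here $t>t_\delta$. By Lemma \ref{lem-zero}, the upper limit is at most $\PP(f(\hat x_\infty)\le\varepsilon)\le\PP(X_N\ge t)$. By Theorem \ref{th-law}, this is less than $1-\delta$ for all $N\ge N_1$, where $N_1$ does not depend on $\varepsilon$.

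For the finitely many $N<N_1$, it suffices to show that $\hat x_\infty\ne0$ a.s. Fix $m$ and $M$. Almost surely, the numbers $z_m^i$ are distinct. Also $u_m^k\ne0$ for all $k$, by induction, because $\xi_m^k$ has a density. On $\{\chi=\infty\}$, \eqref{count} gives $U_k\to0$ a.s., so the leader is eventually constant by \eqref{jump}. But then $|u_m^k|$ is eventually a positive multiple of $1/w_m^k$, which tends to infinity. Hence $\chi<\infty$ a.s.\ for every $M$. Letting $M\to\infty$ in Step 3 of the proof of Theorem \ref{th-law} gives $\PP(\hat x_\infty=0)=0$.
\end{proof}

\section{Examples}\label{sec6}
We illustrate the results analytically; no simulations are reported.
\begin{example}
Two of the test functions in \cite{WB} are
\begin{align*}
f_1(x)&=\frac1d\sum_l\big(|x_l|-10\cos(2\pi x_l)+10\big),\\
f_2(x)&=10+\e-10\exp\Big(-0.2\Big(\frac1d\sum_l|x_l|\Big)^{1/2}\Big)-\exp\Big(\frac1d\sum_l\cos(2\pi x_l)\Big).
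\end{align*}
They satisfy Assumption \ref{ass-growth} with $p=1$ and $p=1/2$, respectively, and $f_2$ is not Lipschitz at its minimizer. Both are analytic and nonconstant on each open orthant, so Assumption \ref{ass-level} holds. The choices $\gamma=0.01$, $\zeta=0.1$ and uniform initial points in $[-3,3]^d$ made in \cite{WB} satisfy Assumptions \ref{ass-par} and \ref{ass-ini}. Thus all the results above apply.
\end{example}
\begin{example}
For $d=2$, $T$ is the exit time of $W_1-W_2$ from $(-1,1)$. The classical series for this exit time turns Theorem \ref{th-law} into
\[
\lim_{N\to\infty}\PP\Big(f(\hat x_\infty)-f(x^*)\le\e^{-p\lambda t(\log N)^2/\sigma^2}\Big)=\frac4\pi\sum_{j=0}^\infty\frac{(-1)^j}{2j+1}\e^{-(2j+1)^2\pi^2t/4},\qquad t>0.
\]
\end{example}

\section{Conclusions}\label{sec7}
We have proved a high-probability error estimate for the SICBO algorithm with a fixed initial law. The part of the error due to the finite swarm is $\exp(-c(\log N)^2)$, and a Brownian exit time describes its exponent exactly. The lower bound concerns the limit $\beta\to\infty$, $\mu_0\to0$ at fixed $N$. It does not exclude that a specially tuned finite $\beta$ does better on a particular objective. The results are asymptotic in $N$ for fixed $d$, and we have not tracked the dependence of $C$ and $N_0$ on the dimension. The proofs rely on the noise being common to all particles.

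\end{document}
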